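# A Short Proof of the Sample Complexity Bound for Robust Learning with Synthetic Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Pseudo-labeled synthetic data can supply the extra samples that adversarially robust classification needs. Ouyang, Xie and Cheng quantified this in a Gaussian model: when the synthetic class means are $c$ times the true ones, $\frac{288n}{c}\epsilon^2\sqrt{d/n}$ synthetic samples give expected robust error at most $10^{-3}$. However, their proof is long, mainly because the pseudo-labels depend on the noise. In this paper, we give a short and self-contained proof that never analyzes this dependence. For each fixed pattern of labeling mistakes the estimator is exactly Gaussian, and its failure probability is small enough to sum over the patterns. The proof consists of one elementary Gaussian inequality, used twice, Chebyshev's inequality and a union bound. It keeps the constants $288$ and $10^{-3}$ and covers all $c\ge 1/2$, whereas the original argument needs $c\ge1$. We also show that some lower bound on $c$ is unavoidable.

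## 1 Introduction

Robust classification can require far more data than standard classification. Schmidt et al. (2018) proved such a gap for a mixture of two Gaussians. Carmon et al. (2019) and Uesato et al. (2019) then showed that the additional data need no labels, since a classifier trained on a few labeled points can label the rest. Ouyang et al. (2023) considered additional data from a *synthetic distribution* whose class separation is $c$ times the true one. Their main theorem (Theorem 3.4 there) gives a sufficient sample size proportional to $1/c$, and it motivates their contrastive-guided diffusion process.

The main obstacle in the analysis is that the final classifier sums noise vectors multiplied by pseudo-labels, which are functions of the same noise. The sum is therefore not Gaussian. The known proof rotates coordinates to isolate the dependence, bounds the resulting pieces separately, and recombines them.

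We avoid this work by counting. With $\tilde n$ synthetic points there are only $2^{\tilde n}$ patterns of right and wrong labels. For a fixed pattern in which at least $5/8$ of the labels are right, the classifier is a Gaussian vector, and it fails to be robust with probability at most $\exp(-\tilde n\sqrt{d/n}/800)$. The theorem already assumes that $d/n$ is large, so with high probability all these patterns succeed at once. It remains only to check that $5/8$ of the actual pseudo-labels are right.

Section 2 describes the model. Section 3 states the results and compares the argument with the earlier one. Section 4 reviews related work and Section 5 concludes. Complete proofs are in Appendix A.

## 2 Problem Formulation and Preliminaries

Let $y$ be uniform on $\{-1,1\}$ and let $x\mid y\sim\mathcal N(y\mu,\sigma^2 I_d)$. The robust error of the linear classifier $f_\theta(x)=\operatorname{sign}(\theta^\top x)$ is
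$$
\mathrm{err}_{\rm robust}(f_\theta)=\mathbb P\big(\exists\,\delta:\ \|\delta\|_\infty\le\epsilon,\ f_\theta(x+\delta)\ne y\big).
$$

The learner receives $n$ i.i.d. real samples $(x_i,y_i)$. Independently, it receives $\tilde n$ i.i.d. synthetic features
$$
\tilde x_j\sim\tfrac12\mathcal N(c\mu,\sigma^2I_d)+\tfrac12\mathcal N(-c\mu,\sigma^2I_d),\qquad c>0 .
$$
It computes an intermediate classifier, pseudo-labels and a final classifier:
$$
\hat\theta_{\rm inter}=\frac1n\sum_{i=1}^n y_ix_i,\qquad
\tilde y_j=\operatorname{sign}(\hat\theta_{\rm inter}^\top\tilde x_j),\qquad
\hat\theta_{\rm final}=\frac1{n+\tilde n}\Big(\sum_{i=1}^n y_ix_i+\sum_{j=1}^{\tilde n}\tilde y_j\tilde x_j\Big).
$$

As in Ouyang et al. (2023), we assume throughout that
$$
0<\epsilon<\tfrac12,\qquad \sigma=(nd)^{1/4},\qquad \|\mu\|^2=d. \tag{1}
$$
We write
$$
u=\frac{\mu}{\|\mu\|},\qquad \cos(v)=\frac{u^\top v}{\|v\|},\qquad r=\sqrt{d/n},\qquad K=\epsilon^2r .
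$$
Thus $\mu/\sigma=\sqrt r\,u$, $\;d=nr^2$, $\;nKr=\epsilon^2d$ and $r>4K$.

## 3 Theoretical Insights: Sample Complexity by a Union Bound

### 3.1 The Sample Complexity Bound

A linear classifier is robust once its cosine with $\mu$ exceeds $\epsilon$ by a fixed factor (Appendix A.1). The following lemma bounds this cosine for a Gaussian vector. We apply it both to the intermediate classifier and to each fixed pattern of labels.

**Lemma 3.1.** *Let $v\sim\mathcal N(\lambda u,I_d)$ with $\lambda\ge0$, and let $0\le\kappa<1$. Then*
$$
\mathbb P\big(\cos(v)\le\kappa\big)\le\exp\Big(\frac{\kappa^2d}{2}-\frac{(1-\kappa^2)\lambda^2}{4}\Big).
$$

The lemma yields the theorem of Ouyang et al. (2023), with the explicit value $\tilde C=10^6$ for their universal constant.

**Theorem 3.2.** *Assume (1), $c\ge\frac12$ and $\epsilon^2\sqrt{d/n}\ge10^6$. If*
$$
\tilde n\ge\frac{288n}{c}\,\epsilon^2\sqrt{\frac dn},
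$$
*then*
$$
\mathbb E\big[\mathrm{err}_{\rm robust}(f_{\hat\theta_{\rm final}})\big]\le10^{-3}.
$$

*Remark 3.3 (Comparison with the existing proof).* The original proof follows Carmon et al. (2019). It expands $\|\hat\theta_{\rm final}\|^2/(\mu^\top\hat\theta_{\rm final})^2$ into signal and noise terms and passes to coordinates aligned with $\hat\theta_{\rm inter}$. It then uses three chi-square tail bounds, Hoeffding's inequality and an imported lemma on the accuracy of $\hat\theta_{\rm inter}$. Here Lemma 3.1 and Chebyshev's inequality replace all of these steps.

The shorter argument also settles three points in the original one.

1. That proof assumes $\mu_k>\epsilon$ in every coordinate $k$, which the theorem does not require. We allow any $\mu$ with $\|\mu\|^2=d$.
2. Its failure probability includes $e^{-\tilde n/72}$, which need not be small, because large $c$ permits even $\tilde n=1$. Our bounds are uniform in $c$.
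3. Its change of coordinates depends on the real-data noise, which also appears in $\hat\theta_{\rm final}$. A union bound is unaffected by this dependence.

### 3.2 Weakly Separated Synthetic Distributions

The statement in Ouyang et al. (2023) gives no range for $c$, but its proof uses $c\ge1$ to bound the pseudo-label error. Theorem 3.2 contains this range. The next proposition, which is not needed for Theorem 3.2, describes what happens for smaller $c$.

**Proposition 3.4.** *Assume (1) and $0<c<\frac12$.*

*Case 1: Sufficient sample size. If $c^4K\ge10^6$ and $\tilde n\ge36\,nK/c^4$, then $\mathbb E[\mathrm{err}_{\rm robust}(f_{\hat\theta_{\rm final}})]\le10^{-3}$.*

*Case 2: Insufficient sample size. Fix $c$, $\epsilon$ and $0<\rho\le0.3/c^4$, and take $n=1$ and $\tilde n=\lceil\rho K\rceil$. Then*
$$
\liminf_{d\to\infty}\ \mathbb E\big[\mathrm{err}_{\rm robust}(f_{\hat\theta_{\rm final}})\big]\ge\tfrac12 .
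$$

For $c\le1/10$, Case 2 applies with $\rho=288/c$. Hence the bound with $288/c$ is false for these $c$, whatever the value of $\tilde C$, and the theorem cannot be read as a claim about all $c>0$.

## 4 Related Work

**Theoretical Analysis of Adversarial Robustness.** The Gaussian model is due to Schmidt et al. (2018). The constants $288$ and $10^{-3}$ come from Theorem 2 of Carmon et al. (2019), which treats $c=1$ and averages only the pseudo-labeled points. From that paper and from Ouyang et al. (2023) we keep the closed form of the robust error, and the plan of first showing that a majority of the pseudo-labels are right. Uesato et al. (2019) proved a related bound for one labeled sample, and Deng et al. (2021) allowed unlabeled data from a shifted domain.

**Self-Training and Clustering.** Oymak and Gulcu (2020) gave sharp estimates of the angle between a self-trained classifier and $\mu$. Handling data-dependent labels by a bound that holds for all labelings is a known device in clustering. In particular, Lu and Zhou (2016, Lemma 7.1) bound noise sums over all subsets of the sample in their analysis of Lloyd's algorithm. We borrow this idea and apply it directly to the event that the classifier is not robust, so that no separate noise estimate is needed. Lemma 3.1 is a routine Chernoff-type computation.

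## 5 Conclusion and Discussion

The sample complexity bound for synthetic data follows from one estimate on the direction of a Gaussian vector. The proof also shows that the choice of labeling rule matters little: with high probability, every labeling that is right on $5/8$ of the synthetic points gives a robust classifier, even one chosen after seeing the data.

For small $c$, the factor $1/c$ must be replaced by one of order $1/c^4$. We have not optimized $\tilde C$, nor located the point between $1/10$ and $1/2$ at which $288/c$ stops being sufficient.

## A Theoretical Details for Section 3

### A.1 The robust error in closed form

Let $Q(t)=\mathbb P(\mathcal N(0,1)>t)$ and $t_+=\max(t,0)$. We use the standard facts that $Q(t)\le e^{-t_+^2/2}$ for all $t$, that $Q(t)\le1/(2t^2)$ for $t>0$, and that $Q(1/3)=0.3694\ldots<0.37$. We ignore the null events on which a classifier vector or the argument of a sign vanishes.

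The worst perturbation lowers the margin $y\theta^\top x\sim\mathcal N(\mu^\top\theta,\sigma^2\|\theta\|^2)$ by $\epsilon\|\theta\|_1$. Since $\|\theta\|_1\le\sqrt d\,\|\theta\|=\|\mu\|\|\theta\|$,
$$
\mathrm{err}_{\rm robust}(f_\theta)=Q\Big(\frac{\mu^\top\theta-\epsilon\|\theta\|_1}{\sigma\|\theta\|}\Big)\le Q\big(\sqrt r\,(\cos(\theta)-\epsilon)\big). \tag{2}
$$

### A.2 Details for Section 3.1

*Proof of Lemma 3.1.* Write $v=v_1u+w$, where $v_1\sim\mathcal N(\lambda,1)$ and $w$ is an independent standard Gaussian vector in $u^\perp$. If $\cos(v)\le\kappa$, then $v_1\le h:=\kappa\|w\|/\sqrt{1-\kappa^2}$.

Put $t=(1-\kappa^2)/2$. Since $0\le\lambda\le(\lambda-h)_++h$, Cauchy–Schwarz gives $\lambda^2\le(\lambda-h)_+^2/t+h^2/(1-t)$. Therefore
$$
\mathbb P(v_1\le h\mid w)=Q(\lambda-h)\le e^{-(\lambda-h)_+^2/2}\le\exp\Big(-\frac{t\lambda^2}{2}+\frac{\kappa^2\|w\|^2}{2(1+\kappa^2)}\Big).
$$
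As $\mathbb E\,e^{b\|w\|^2/2}=(1-b)^{-(d-1)/2}$ for $b<1$, the right side has expectation
$$
e^{-t\lambda^2/2}(1+\kappa^2)^{(d-1)/2}\le e^{-t\lambda^2/2+\kappa^2d/2}. \qquad\blacksquare
$$

*Proof of Theorem 3.2.* Let $y_j^\circ\in\{-1,1\}$ be the mixture component of $\tilde x_j$, so that the vectors $z_j=y_j^\circ\tilde x_j$ are i.i.d. $\mathcal N(c\mu,\sigma^2I_d)$. The sign $s_j=\tilde y_jy_j^\circ=\operatorname{sign}(\hat\theta_{\rm inter}^\top z_j)$ records whether the $j$th pseudo-label is right, and $\tilde y_j\tilde x_j=s_jz_j$.

For each *fixed* pattern $\omega\in\{-1,1\}^{\tilde n}$, with average $\bar\omega$, we have
$$
v_\omega:=\frac{\sum_iy_ix_i+\sum_j\omega_jz_j}{\sigma\sqrt{n+\tilde n}}\sim\mathcal N(\lambda_\omega u,I_d),
\qquad
\lambda_\omega=\frac{\sqrt r\,(n+c\tilde n\bar\omega)}{\sqrt{n+\tilde n}}. \tag{3}
$$
The classifier $\hat\theta_{\rm final}$ is a positive multiple of $v_s$. Call $\omega$ *good* if $\bar\omega\ge1/4$.

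**Step 1: The intermediate classifier beats chance.** Let $a=\sqrt r\cos(\hat\theta_{\rm inter})$. Since $\sqrt n\,\hat\theta_{\rm inter}/\sigma\sim\mathcal N(\sqrt{nr}\,u,I_d)$, Lemma 3.1 with $\kappa=2/(3\sqrt r)$ gives
$$
\mathbb P\big(a\le\tfrac23\big)\le\exp\Big(\frac{2nr}9-\frac{nr}4+\frac n9\Big)=e^{-n(r-4)/36}. \tag{4}
$$

**Step 2: The actual pattern is good.** Condition on the real data and suppose $a>2/3$, so that $ca>1/3$. The $s_j$ are then i.i.d. with $\mathbb P(s_j=-1)=Q(ca)$. Their mean is at least $1-2Q(1/3)>0.26$, and their variance is at most $4Q(ca)\le2/(ca)^2\le4.5/c^2$. Since $c^2\tilde n\ge288cnK\ge144K$, Chebyshev's inequality gives
$$
\mathbb P\big(a>\tfrac23,\ s\text{ is not good}\big)\le\frac{4.5}{(0.01)^2c^2\tilde n}\le\frac{313}{K}. \tag{5}
$$

**Step 3: Every good pattern gives a robust classifier.** If $\omega$ is good, then $n+c\tilde n\bar\omega$ is at least $c\tilde n/4$ and also at least $(n+\tilde n)/8$. Multiplying these two bounds gives
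$$
\lambda_\omega^2\ge\frac{rc\tilde n}{32}\ge\max\Big\{9\epsilon^2d,\ \frac{r\tilde n}{64}\Big\}.
$$
Lemma 3.1 with $\kappa=1.2\epsilon<0.6$ now yields
$$
\mathbb P\big(\cos(v_\omega)\le1.2\epsilon\big)\le e^{0.72\epsilon^2d-0.16\lambda_\omega^2}\le e^{-0.08\lambda_\omega^2}\le e^{-r\tilde n/800}.
$$
There are at most $2^{\tilde n}$ good patterns. As $\tilde n\ge1$ and $2e^{-r/800}<1$,
$$
\mathbb P\big(\cos(v_\omega)\le1.2\epsilon\text{ for some good }\omega\big)\le\big(2e^{-r/800}\big)^{\tilde n}\le2e^{-r/800}. \tag{6}
$$

Outside the events in (4), (5) and (6), we have $\cos(\hat\theta_{\rm final})=\cos(v_s)>1.2\epsilon$. By (2),
$$
\mathbb E\big[\mathrm{err}_{\rm robust}(f_{\hat\theta_{\rm final}})\big]\le Q\big(\sqrt K/5\big)+e^{-n(r-4)/36}+\frac{313}{K}+2e^{-r/800}. \tag{7}
$$
This is below $10^{-3}$, because $K\ge10^6$ and $r>4K$. $\blacksquare$

### A.3 Details for Section 3.2

*Proof of Proposition 3.4.* We keep the notation of the preceding proof.

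**Case 1.** Repeat that proof, now calling $\omega$ good if $\bar\omega\ge c/2$. Step 1 is unchanged.

In Step 2, the function $1-2Q$ is concave on $[0,\infty)$ and vanishes at $0$. So the conditional mean of $s_j$ is at least
$$
1-2Q(2c/3)\ge2c\,\big(1-2Q(1/3)\big)>0.52c .
$$
The variance is at most $1$, so the probability in (5) is at most $2500/(c^2\tilde n)\le313/K$.

In Step 3, a good pattern has $n+c\tilde n\bar\omega\ge c^2(n+\tilde n)/2$, and hence $\lambda_\omega^2\ge c^4r\tilde n/4\ge9\epsilon^2d$. It fails with probability at most $e^{-0.08\lambda_\omega^2}\le e^{-c^4r\tilde n/50}$. Since $c^4r>4\cdot10^6$, the bound (7) holds with last term $2e^{-c^4r/50}$, and it is again below $10^{-3}$.

**Case 2.** Limits are taken as $d\to\infty$, in probability where appropriate. Here $r=\sqrt d$, $\tilde n\to\infty$ and $r\tilde n/d\to\rho\epsilon^2$. By the equality in (2), it suffices to show that $\mu^\top v_s<\epsilon\|v_s\|_1$ with probability tending to one.

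Each $v_\omega$ has density at most $(2\pi)^{-d/2}$. The $\ell_1$ ball of radius $0.45d$ has volume $(0.9d)^d/d!\le(0.9e)^d$. Since $0.9e/\sqrt{2\pi}<0.98$ and $\tilde n=O(\sqrt d)$, a union bound gives
$$
\mathbb P\big(\|v_s\|_1\le0.45d\big)\le2^{\tilde n}(0.98)^d\to0. \tag{8}
$$

Next, write $\hat\theta_{\rm inter}/\sigma=\sqrt r\,u+g$ with $g\sim\mathcal N(0,I_d)$. Since $\|g\|/r\to1$,
$$
a=\frac{r+\sqrt r\,u^\top g}{\|\sqrt r\,u+g\|}\to1 .
$$
Given the real data, $\bar s$ has mean $1-2Q(ca)$ and variance at most $1/\tilde n$. Hence $\bar s\to1-2Q(c)\le c\sqrt{2/\pi}<0.8c$.

By the definition of $v_s$,
$$
\sqrt{1+\tilde n}\;u^\top v_s=\sqrt r\,(1+c\tilde n\bar s)+\xi,
$$
where $|\xi|$ is at most a sum of $1+\tilde n$ absolute values of standard normal variables. Thus $\mathbb E|\xi|\le1+\tilde n=o(\tilde n\sqrt r)$, and
$$
\frac{\mu^\top v_s}{d}=\frac{u^\top v_s}{\sqrt d}\ \to\ \epsilon\sqrt\rho\;c\,\big(1-2Q(c)\big)\le0.8\sqrt{0.3}\,\epsilon<0.44\,\epsilon .
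$$
Together with (8), this gives $\mu^\top v_s<\epsilon\|v_s\|_1$ with probability tending to one. $\blacksquare$
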